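# A Monte Carlo algorithm for weighted integration over $\mathbb R^d$ that samples only in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integration over $\mathbb R^d$, $d\ge2$, with an isotropic weight, when the integrand is an isotropic fractional Wiener process that may be evaluated only in a given centered ball. We present a Monte Carlo algorithm with signed coefficients and prove a lower bound for all algorithms. In sufficiently high dimension the two bounds agree up to constants, a factor arbitrarily close to one in an explicit exponent, and an additive term of order $n^{-1/2}$. For the standard Gaussian weight and the radius $\theta\sqrt d$ with fixed $0<\theta<1$, the ball carries an exponentially small part of the weight. Nevertheless, the minimal normalized error is $n^{-\arcsin(\theta^2)/\pi+o(1)}$ as $n\to\infty$ with $\ln n=o(d)$.

## 1. Introduction

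Gajda, Li, Plaskota, and Wasilkowski [6] studied the approximation of

$$I_\rho(f)=\int_{\mathbb R^d}f(\mathbf x)\rho(\mathbf x)\,d\mathbf x,\qquad \rho(\mathbf x)=\omega(\|\mathbf x\|)\ge0,$$

where $f$ is the zero mean Gaussian process with covariance

$$K(\mathbf x,\mathbf y)=\tfrac12\left(\|\mathbf x\|^{2\beta}+\|\mathbf y\|^{2\beta}-\|\mathbf x-\mathbf y\|^{2\beta}\right)$$

and

$$0<A:=\int_{\mathbb R^d}\|\mathbf x\|^\beta\rho(\mathbf x)\,d\mathbf x<\infty. \tag{1}$$

For $\beta\le1/2$ and mildly regular $\omega$, their algorithm has error at most $(A+o(1))n^{-1/2}$. It samples from rings that spread over the whole space as $n$ grows. Truncation to a bounded domain is mentioned in [6] and set aside, because a suitable size of the domain is hard to prescribe.

We ask what is really lost by truncation. *If $f$ may be evaluated only in the ball $B_R=\{\|\mathbf x\|\le R\}$, how well can the integral over all of $\mathbb R^d$ be computed from $n$ values?*

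The process is not differentiable, so one might expect to lose essentially the whole contribution of the exterior. In high dimension this is false. Theorem 1 gives upper and lower bounds for every $0<\beta<1$ and every measurable isotropic weight satisfying (1). It has the following consequences, in which errors are divided by $A$.

1. Let $\rho$ be the standard Gaussian density and $R=\theta\sqrt d$ with fixed $0<\theta\le1$. If $n\to\infty$ and $\ln n=o(d)$, the minimal error is
$$n^{-\arcsin(\theta^2)/\pi+o(1)}.$$
For example, $\theta^2=1/2$ gives the exponent $1/6$, although the ball has exponentially small Gaussian measure. If also $n\le d^3$, the same holds for samples from the cube $[-\theta,\theta]^d$. For $\theta<1$, quadratures with nonnegative coefficients do not converge at all in this regime.

2. For the same weight and unlimited $n$, the minimal error is $\exp(-(1+o(1))R^2/2)$ as $R\to\infty$, uniformly in $d\ge2$. Thus the radius needed for a small error $\varepsilon$ is $(1+o(1))\sqrt{2\ln(1/\varepsilon)}$ in every dimension, even though the weight concentrates at distance $\sqrt d$.

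3. Suppose the radial density of $\rho$ is comparable to a power beyond radius $2$, and $R\ge2$. Then, apart from a term of order $n^{-1/2}$, the minimal error has the order of the plain truncation error at the larger radius $R\sqrt{\min(d,\ln n)}$.

We now comment on earlier work. Average case integration of isotropic processes is studied in [6, 10, 13], where samples may be taken wherever the weight is positive. Lévy [8] discovered that Brownian motion indexed by a Hilbert space is determined by its values in a ball. The spherical means responsible for this were analyzed by Lévy and by McKean [9], and representations covering the fractional case are given in [4]. That theory addresses prediction from the *complete* restriction of $f$ to a ball, which is the setting of item 2.

Power laws for the continuation of analytic functions from inexact data appear in [3, 7]. The closest result is due to Brown and Grabovsky [2]. They found the exponent $(2/\pi)\arcsin(1/x_0)$ for extrapolating a completely monotone function from $[0,1]$ to $x_0$. The exponent in item 1 corresponds to theirs with $x_0=\theta^{-2}$ and noise level $n^{-1/2}$.

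Our problem differs in two ways. The data are exact, so we must prove that no choice of $n$ points reveals the spherical means much more accurately than Monte Carlo does. Also, for finite $d$ these means have only finite smoothness, and we need an exponent that is valid for all relative sizes of $n$ and $d$. The tools are Wiener's spectral factorization [14], the power series argument of Bilyk and Brauchart [1], the rank inequality underlying Vybíral's theorem [12], and Cramér's change of measure. To our knowledge, minimal errors for such a restricted sampling domain have not been studied before.

## 2. The algorithm

Throughout, $d\ge2$, $n\ge3$, $0<\beta<1$, and (1) holds. The error of an algorithm $\mathcal Q$ is

$$\operatorname{error}(\mathcal Q)=\left(\mathbb E\,(I_\rho(f)-\mathcal Q(f))^2\right)^{1/2},$$

with the expectation over $f$ and any randomization. Let $\operatorname{err}(n,D)$ be the infimum of the errors of all algorithms that use at most $n$ values of $f$ at points of $D$. Adaptive, nonlinear, and randomized algorithms are allowed.

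We use the radial variable $u=\ln(\|\mathbf x\|/R)$, so that $B_R$ corresponds to $u\le0$. Let $a$ be the image of the measure $\|\mathbf x\|^\beta\rho(\mathbf x)\,d\mathbf x$ under $\mathbf x\mapsto u$. Put

$$A_R=a((-\infty,0]),\qquad L=\tfrac12\ln n,\qquad k=\min(d,\ln n).$$

Define $\xi_0>0$ and the functions $H$ and $\gamma$ by

$$\int_0^{\xi_0}\arctan\frac dy\,dy=\ln n,\qquad H(p)=\frac1\pi\int_0^{\xi_0}\arctan\frac dy\,\arctan\frac py\,dy,$$

$$\gamma(u)=\sup_{p>0}\big(H(p)-pu\big),\qquad u\ge0.$$

The function $\gamma$ decreases from $\gamma(0)=L$ to zero. Roughly speaking, the contribution of the radius $Re^u$ can be recovered with relative error $e^{-\gamma(u)}$.

For $\kappa>0$, let

$$\Lambda_\kappa(t)=\frac1{\pi t}\int_0^{\kappa\xi_0}\arctan\frac{\kappa d}y\,\sin(ty)\,dy\quad(t<0),\qquad \Lambda_\kappa(t)=0\quad(t\ge0),$$

and

$$\nu_\kappa=e^{-\kappa L}\sum_{j\ge0}\frac{\Lambda_\kappa^{*j}}{j!},\qquad \nu_\kappa^{-1}=e^{\kappa L}\sum_{j\ge0}\frac{(-\Lambda_\kappa)^{*j}}{j!}.$$

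The terms with $j=0$ are the unit mass at zero. Lemma 3 shows that these are finite measures on $(-\infty,0]$. They are inverse to each other under convolution.

The algorithm has an integer parameter $q$ with $2\le q\le d$. It first replaces $a$ by a signed measure $w$ on $(-\infty,0]$. For $h=\frac12\ln(2k)$, let $a_0,a_1,a_2$ be the restrictions of $a$ to $(-\infty,0]$, $(0,h]$, and $(h,\infty)$. If $q=2$, put $w=a_0$, which is plain truncation. If $q\ge3$, put

$$w=a_0+\Big((a_1*\nu_\kappa)\big|_{(-\infty,0]}\Big)*\nu_\kappa^{-1},\qquad \kappa=1-\frac2q. \tag{2}$$

This is a one dimensional computation that does not involve $f$.

Next, draw $U_1,\dots,U_n$ from $|w|/\|w\|_1$, where $\|\cdot\|_1$ is the total variation norm. Draw $\sigma_1,\dots,\sigma_n$ uniformly from the unit sphere, with all choices independent. The approximation is

$$\mathcal Q_n(f)=\frac{\|w\|_1}n\sum_{l=1}^n\frac{dw}{d|w|}(U_l)\,\frac{f(Re^{U_l}\sigma_l)}{(Re^{U_l})^\beta}.$$

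If $w=0$, we set $\mathcal Q_n=0$. All sample points belong to $B_R$.

To state the result, divide the exterior into the rings $P_i=\{Re^i<\|\mathbf x\|\le Re^{i+1}\}$, $i\ge0$. For $\kappa\ge0$, let

$$\Psi(\kappa)=\left(\sum_{i\ge0}\left(\int_{P_i}\|\mathbf x\|^\beta\,e^{-\kappa\gamma(\ln(\|\mathbf x\|/R))}\,\rho(\mathbf x)\,d\mathbf x\right)^2\right)^{1/2}.$$

**Theorem 1.** *Let $q\ge2$ be an integer. There are $c,C>0$, depending only on $\beta$ and $q$, such that for all $d\ge q$, $n\ge3$, $R>0$, and all isotropic weights satisfying* (1),

$$c\,\Psi\Big(1+\frac{200}q\Big)\le\operatorname{err}(n,B_R)\le\operatorname{error}(\mathcal Q_n)\le\frac{A_R}{\sqrt n}+C\,\Psi\Big(\big(1-\tfrac3q\big)_+\Big).$$

*If $n\le d^3$, then $\operatorname{err}(n,[-R/\sqrt d,R/\sqrt d]^d)$ satisfies the same lower bound and five times the upper bound.*

The term $A_R/\sqrt n$ is the bound of [6] for the interior part of the weight. We have not optimized the constants or tested the algorithm numerically.

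## 3. Proof

In this section, $c$ and $C$ denote positive constants that depend only on $\beta$ and $q$. We write $\widehat w(\xi)=\int e^{-i\xi u}\,dw(u)$ and

$$V_D(\xi)=\frac12\int_0^{|\xi|}\arctan\frac Dy\,dy,\qquad W=\min(V_d,L).$$

Then $V_D$ increases with $D$, $V_D(\xi)\le\pi|\xi|/4$, and $V_d(\xi_0)=L$. Integration by parts gives

$$H(p)=\frac2\pi\int_0^\infty W'(y)\arctan\frac py\,dy=\frac2\pi\int_0^\infty\frac{p\,W(y)}{p^2+y^2}\,dy. \tag{3}$$

Since $\arctan x\ge x/(1+x)$ and $d\ge q$, we also have

$$V_d(\xi)\ge\frac q2\ln\Big(1+\frac{|\xi|}q\Big),\qquad \xi_0\le q\,n^{1/q}. \tag{4}$$

We begin with estimates of the exponent.

**Lemma 1.** *Let $u>0$ and $\theta=e^{-u}$.*

(a) $\displaystyle\frac{\ln n}\pi\arcsin\big(\theta^2n^{-4/(\pi^2d)}\big)\le\gamma(u)\le\frac{\ln n}\pi\arcsin(\theta^2)$.

(b) *As $n\to\infty$, $\gamma(u)$ increases to $-\frac d2\ln(1-\theta^2)$.*

(c) *We have $\gamma(u)\ge k\theta^2/5$. If $\theta^2\le1/2$, then $\gamma(u)\le k\theta^2$.*

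*Proof.* We may allow $n$ to be any real number greater than one. Put $\xi_1=4L/\pi\le\xi_0$ and

$$H^*(p)=\frac12\int_0^{\xi_1}\arctan\frac py\,dy=\frac{\xi_1}2\arctan\frac p{\xi_1}+\frac p4\ln\Big(1+\frac{\xi_1^2}{p^2}\Big).$$

Since $W(y)\le\min(\pi y/4,L)$, formula (3) gives $H\le H^*$. The inequalities $\arctan(d/y)\ge\pi/2-y/d$ and $\arctan(p/y)\le p/y$ give $H(p)\ge H^*(p)-p\xi_1/(\pi d)$. The maximum of $H^*(p)-pu$ is attained when $p/(p^2+\xi_1^2)^{1/2}=\theta^2$, and it equals $\frac12\xi_1\arcsin(\theta^2)$. This proves (a).

As $n\to\infty$, $H$ increases to a function that vanishes at zero and has derivative

$$\frac1\pi\int_0^\infty\frac{y\arctan(d/y)}{p^2+y^2}\,dy=\frac12\ln\Big(1+\frac dp\Big).$$

The identity is checked by differentiating in $d$. The limit function is therefore $\frac d2\ln(1+p/d)+\frac p2\ln(1+d/p)$. Subtracting $pu$ and maximizing gives (b).

For the first bound in (c), decrease $n$ to $e^k$ and use (a), noting that $e^{-4/\pi^2}/\pi>1/5$. The second follows from the upper bounds in (a) and (b). $\square$

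Let $M(r)$ be the mean of $f$ over the sphere $\|\mathbf x\|=r$, and let $Y(u)=(Re^u)^{-\beta}M(Re^u)$. By isotropy of the weight, $I_\rho(f)=\int Y\,da$.

**Lemma 2.** *The process $Y$ is stationary. It has a spectral density $s$ such that $\mathbb E(\int Y\,d\mu)^2=\int|\widehat\mu|^2s\,d\xi$ for every finite signed measure $\mu$, and*

$$c\,\frac{e^{-2V_d(\xi)}}{(1+\xi^2)^2}\le s(\xi)\le C\,\frac{e^{-2V_{d-1}(\xi)}}{(1+\xi^2)^{(1+\beta)/2}}. \tag{5}$$

*Proof.* The kernel $K$ is a positive multiple of

$$\int_{\mathbb R^d}(e^{i\langle\mathbf x,\mathbf z\rangle}-1)(e^{-i\langle\mathbf y,\mathbf z\rangle}-1)\|\mathbf z\|^{-d-2\beta}\,d\mathbf z.$$

Let $\zeta$ be one coordinate of a uniform random unit vector, and put $\psi(t)=e^{-\beta t}(1-\mathbb E\cos(e^t\zeta))$. Averaging over directions shows that $\mathbb E\,Y(u)Y(u')$ is a multiple of $\int\psi(u+t)\psi(u'+t)\,dt$. Hence $s$ is a multiple of $|\widehat\psi|^2$. With $z=\beta+i\xi$,

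$$\widehat\psi(\xi)=\mathbb E|\zeta|^z\int_0^\infty\frac{1-\cos t}{t^{1+z}}\,dt=-\frac{\Gamma(d/2)\,\Gamma(-z/2)}{2^{z+1}\,\Gamma((d+z)/2)}.$$

We use the product formula

$$|\Gamma(x+iy)|^2=\Gamma(x)^2\prod_{j\ge0}\Big(1+\frac{y^2}{(x+j)^2}\Big)^{-1}. \tag{6}$$

For $g(x)=\ln(1+\xi^2/x^2)$ and $S(x)=\sum_{j\ge0}g(x+2j)$, it gives

$$\Delta:=\ln\frac{s(0)}{s(\xi)}=g(\beta)+S(2-\beta)-S(d+\beta).$$

The function $g$ is decreasing and convex, so

$$\frac{g(x)}2+\frac12\int_x^\infty g\le S(x)\le\frac12\int_{x-1}^\infty g,\qquad x\ge1.$$

Moreover, $\int_0^Dg=4V_D(\xi)$, and $|g(x)-\ell|\le2|\ln x|$ for $\ell=\ln(1+\xi^2)$. Therefore

$$\Delta\le g(\beta)+\frac12\int_0^{d+\beta}g\le2V_d(\xi)+2\ell+C$$

and

$$\Delta\ge g(\beta)+\frac{g(2-\beta)}2-\frac12\int_0^{2-\beta}g+2V_{d+\beta-1}(\xi)\ge2V_{d-1}(\xi)+\frac{1+\beta}2\,\ell-C.$$

This proves (5) for $s/s(0)$, and in particular $c\le\int s/s(0)\le C$. For independent uniform unit vectors $\sigma,\sigma'$, Jensen's inequality gives

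$$\int s\,d\xi=1-\tfrac12\,\mathbb E\|\sigma-\sigma'\|^{2\beta}\in[1-2^{\beta-1},1].$$

Hence $c\le s(0)\le C$. $\square$

The remainder $f^\perp(\mathbf x)=f(\mathbf x)-M(\|\mathbf x\|)$ is uncorrelated with $M$, because $\mathbb Ef(\mathbf x)M(r)$ depends on $\mathbf x$ only through its norm. Its covariance is $K$ minus the average of $K$ over directions. Write

$$1-(1-z)^\beta=\sum_{j\ge1}\lambda_jz^j,\qquad \lambda_j\ge c\,j^{-1-\beta},\qquad\sum_{j\ge1}\lambda_j=1,$$

and let $\tau_j=\mathbb E\langle\sigma,\sigma'\rangle^j$ for independent uniform directions. For $\mathbf x=Re^u\sigma$ and $\mathbf y=Re^{u'}\sigma'$,

$$\|\mathbf x-\mathbf y\|^2=2\|\mathbf x\|\|\mathbf y\|\big(\cosh(u-u')-\langle\sigma,\sigma'\rangle\big).$$

Consequently,

$$\frac{\mathbb E\,f^\perp(\mathbf x)f^\perp(\mathbf y)}{\|\mathbf x\|^\beta\|\mathbf y\|^\beta}=2^{\beta-1}\sum_{j\ge1}\lambda_j\operatorname{sech}^{j-\beta}(u-u')\,\big(\langle\sigma,\sigma'\rangle^j-\tau_j\big). \tag{7}$$

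For a finite nonnegative measure $\mu$, put $N(\mu)=\big(\sum_{i\in\mathbb Z}\mu((i,i+1])^2\big)^{1/2}$. Then

$$c\,\sup_x\int_{x-1/2}^{x+1/2}|\widehat\mu|^2\,d\xi\le N(\mu)^2\le C\int_{-1}^1|\widehat\mu|^2\,d\xi. \tag{8}$$

Indeed,

$$\int|\widehat\mu(x+\xi)|^2(1-|\xi|)_+\,d\xi=\iint\cos(x(u-u'))\,F(u-u')\,d\mu(u)\,d\mu(u'),$$

where $F(t)=4t^{-2}\sin^2(t/2)$ lies between $c\,\mathbf 1_{[-1,1]}(t)$ and $C/(1+t^2)$.

The last preparation concerns $\nu_\kappa$. Put

$$W_\kappa(\xi)=\kappa W(\xi/\kappa)=\min(V_{\kappa d}(\xi),\kappa L),\qquad H_\kappa(p)=\kappa H(p/\kappa).$$

Then (3) holds for the pair $W_\kappa,H_\kappa$, and $\sup_p(H_\kappa(p)-pu)=\kappa\gamma(u)$.

**Lemma 3.** *The function $\Lambda_\kappa$ is nonnegative and has integral $\kappa L$. Thus $\nu_\kappa$ is the law of $-T$ for a random variable $T\ge0$. Moreover,*

$$|\widehat{\nu_\kappa}|=e^{-W_\kappa},\qquad -\ln\mathbb E\,e^{-pT}=\int(1-e^{-p|t|})\Lambda_\kappa(t)\,dt=H_\kappa(p),$$

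$$\|\nu_\kappa^{-1}\|_1\le e^{\kappa L}\Big(1+(\kappa L+1)\sqrt{\kappa\xi_0}\Big).$$

*Proof.* Write $\Lambda=\Lambda_\kappa$. Integration by parts gives

$$\Lambda(t)=\frac2\pi\int_0^\infty(\kappa L-W_\kappa(\xi))\cos(t\xi)\,d\xi,\qquad t<0.$$

The function $1-W_\kappa/(\kappa L)$ is even, continuous, compactly supported, convex on $[0,\infty)$, and equal to one at zero. By Pólya's criterion [5, Chapter XV], it is a characteristic function. Fourier inversion gives $\Lambda\ge0$, $\int\Lambda=\kappa L$, and $\operatorname{Re}\widehat\Lambda=\kappa L-W_\kappa$.

Since $\widehat{\nu_\kappa}=\exp(\widehat\Lambda-\kappa L)$, its modulus is as stated. The first expression for the Laplace transform is the compound Poisson formula. The second follows from (3) and

$$e^{-p|t|}=\frac2\pi\int_0^\infty\frac{p\cos(t\xi)}{p^2+\xi^2}\,d\xi.$$

Finally, write $\nu_\kappa^{-1}=e^{\kappa L}(\delta_0+g)$. Here $g$ is an integrable function on $(-\infty,0]$ with $\widehat g=e^{-\widehat\Lambda}-1$. Plancherel's theorem gives

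$$\int(1+t^2)\Lambda^2\,dt=\frac2\pi\int_0^{\kappa\xi_0}\big((\kappa L-W_\kappa)^2+(W_\kappa')^2\big)\,d\xi\le\frac2\pi(\kappa L+1)^2\kappa\xi_0.$$

Because $\operatorname{Re}\widehat\Lambda\ge0$, we have $|\widehat g|\le|\widehat\Lambda|$ and $|\widehat g\,'|\le|\widehat\Lambda'|$ almost everywhere. Hence the same bound holds for $\int(1+t^2)g^2\,dt$. The Cauchy–Schwarz inequality on $(-\infty,0]$ yields $\|g\|_1\le(\kappa L+1)\sqrt{\kappa\xi_0}$. $\square$

**The upper bound.** Given $f$, the mean of $\mathcal Q_n(f)$ is $\int Y\,dw$. Since $\mathbb Ef(\mathbf x)^2=\|\mathbf x\|^{2\beta}$, its expected conditional variance is at most $\|w\|_1^2/n$. With $\|\mu\|_Y^2=\int|\widehat\mu|^2s\,d\xi$, we get

$$\operatorname{error}(\mathcal Q_n)\le\|a-w\|_Y+\frac{\|w\|_1}{\sqrt n}. \tag{9}$$

By (5) and (8), $\|\mu\|_Y\le CN(\mu)$ for nonnegative $\mu$. This settles the case $q=2$.

Let $q\ge3$ and $\kappa=1-2/q$. Lemma 1(c) gives $\gamma\le1/2$ on $(h,\infty)$, so

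$$\|a_2\|_Y\le CN(a_2)\le C\,\Psi(1-3/q). \tag{10}$$

Let $b$ be the restriction of $a_1*\nu_\kappa$ to $(0,\infty)$, and let $w_1=w-a_0$. By (2),

$$a_1-w_1=b*\nu_\kappa^{-1}.$$

Since $\kappa d\le d-1$, we have $W_\kappa\le V_{d-1}$. Lemmas 2 and 3 imply

$$\|a_1-w_1\|_Y^2\le\|b\|_1^2\int e^{2W_\kappa}s\,d\xi\le C\|b\|_1^2. \tag{11}$$

The measures $a_1$ and $w_1$ are concentrated on disjoint sets. Thus Lemma 3 and (4) give

$$\|w_1\|_1\le\|b\|_1\|\nu_\kappa^{-1}\|_1\le C\|b\|_1\,n^{1/2-1/q}(L+1)\,n^{1/(2q)}\le C\sqrt n\,\|b\|_1. \tag{12}$$

It remains to estimate $\|b\|_1$. Markov's inequality gives $\mathbb P(T\le u)\le e^{pu-H_\kappa(p)}$ for every $p>0$. Hence

$$\|b\|_1\le\int e^{-\kappa\gamma}\,da_1.$$

On $(i,i+1]$, Lemma 1(c) gives $\gamma\ge e^{2(h-i-1)}/10$. Write $\kappa=1/q+(1-3/q)$ and apply the Cauchy–Schwarz inequality over the rings:

$$\|b\|_1\le\Big(\sum_{0\le i<h}\exp\big(-e^{2(h-i-1)}/(5q)\big)\Big)^{1/2}\Psi(1-3/q)\le C\,\Psi(1-3/q).$$

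Together with (9)–(12), this proves the upper bound for the ball.

For the cube, draw the directions $\sigma_l$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\tau_j'$ be the corresponding moments of $\langle\sigma,\sigma'\rangle$. Then $\tau'_j=\tau_j$ for odd $j$ and for $j=2$, while

$$\tau_4'-\tau_4=\frac{4(d-1)}{d^3(d+2)}.$$

For even $j\ge6$, both moments lie in $[0,15/d^3]$.

The conditional mean of the algorithm now has an extra term coming from $f^\perp$. By (7), its variance is

$$2^{\beta-1}\sum_j\lambda_j(\tau_j'-\tau_j)\iint\operatorname{sech}^{j-\beta}(u-u')\,dw(u)\,dw(u')\le\frac{15\|w\|_1^2}{d^3}.$$

If $n\le d^3$, this adds at most $4\|w\|_1/\sqrt n$ to (9), as required. The cube is contained in $B_R$, so it remains only to prove the lower bound for the ball.

**The lower bound.** For a Gaussian process, the conditional variance of $I_\rho(f)$ given values at adaptively chosen points is the same as if those points had been fixed in advance. For fixed points the conditional mean is linear; see [11, Chapter 6]. After conditioning on the randomization, it therefore suffices to consider deterministic quadratures. As $f(0)=0$, these can be written as

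$$\sum_{l=1}^n w_l\,\frac{f(\mathbf x_l)}{\|\mathbf x_l\|^\beta},\qquad\mathbf x_l=Re^{u_l}\sigma_l,\quad u_l\le0,\quad w_l\in\mathbb R.$$

Let $\varepsilon$ be the error of such a quadrature. From now on, $w=\sum_lw_l\delta_{u_l}$ and $\kappa=1+6/q$. By (7),

$$\varepsilon^2=\|a-w\|_Y^2+2^{\beta-1}\sum_{j\ge1}\lambda_j\sum_{l,m}w_lw_m\operatorname{sech}^{j-\beta}(u_l-u_m)\big(\langle\sigma_l,\sigma_m\rangle^j-\tau_j\big). \tag{13}$$

*Step 1: the remainder acts as noise for every choice of points.* The matrix $(\langle\sigma_l,\sigma_m\rangle^j-\tau_j)_{l,m}$ is the Gram matrix of the tensors $\sigma_l^{\otimes j}-\mathbb E\sigma^{\otimes j}$. It is therefore positive semidefinite.

For even $j$, put $z_l=\sigma_l^{\otimes j/2}$. For any real $y_l$, the symmetric matrix $\sum_ly_lz_lz_l^{\mathsf T}$ has rank at most $n$ and trace $\sum_ly_l$. Comparing its trace and Frobenius norm gives

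$$\sum_{l,m}y_ly_m\langle\sigma_l,\sigma_m\rangle^j\ge\frac1n\Big(\sum_ly_l\Big)^2.$$

Also,

$$\tau_j=\prod_{0\le i<j/2}\frac{2i+1}{2i+d}\le\prod_{0\le i<j/2}\frac{2i+1}{2i+q}\le Cj^{-(q-1)/2}\le Cj^{-q/4}.$$

Hence there is $2\le j_0\le Cn^{4/q}$ such that, for even $j\ge j_0$, the Gram matrix dominates, as a quadratic form, the matrix with all entries $1/(2n)$.

For $\alpha>0$, the Fourier transform of $\operatorname{sech}^\alpha$ is

$$\frac{2^{\alpha-1}\,|\Gamma((\alpha+i\xi)/2)|^2}{\Gamma(\alpha)}>0.$$

At zero it is at least $\sqrt{2\pi/\alpha}$, since $\cosh u\le e^{u^2/2}$. By (6), it is at least $c\alpha^{-1/2}$ whenever $\alpha\ge\max(1,\xi^2)$.

By the Schur product theorem, the contribution of each $j$ to (13) is nonnegative, and

$$\varepsilon^2\ge\frac cn\int|\widehat w(\xi)|^2\sum_{\substack{j\ge j_0+\xi^2\\ j\ \mathrm{even}}}j^{-3/2-\beta}\,d\xi\ge c\,n^{-\kappa}\int\frac{|\widehat w(\xi)|^2}{(1+\xi^2)^2}\,d\xi. \tag{14}$$

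Here we used $(j_0+\xi^2)^{-1/2-\beta}\ge j_0^{-3/2}(1+\xi^2)^{-2}$.

Since $s\ge c$ on $[-1,1]$, it follows from (8), (13), and (14) that

$$N(a)^2\le C\int_{-1}^1\big(|\widehat a-\widehat w|^2+|\widehat w|^2\big)\,d\xi\le Cn^\kappa\varepsilon^2. \tag{15}$$

By (8) and (15), the final inequality $\varepsilon^2\ge c\,n^{-\kappa}\int|\widehat w|^2(1+\xi^2)^{-2}d\xi$ of (14) also holds with $a$ in place of $w$. Hence it holds for $a-w$. Now $e^{-2W_\kappa}\le e^{-2V_d}+n^{-\kappa}$, so (5) and (13) give

$$\int|\widehat a-\widehat w|^2\,\frac{e^{-2W_\kappa}}{(1+\xi^2)^2}\,d\xi\le C\varepsilon^2. \tag{16}$$

*Step 2: elimination of the quadrature.* Let $T'$ be the sum of the variable $T$ from Lemma 3 and two standard exponential variables, all independent. The density $\varphi$ of $-T'$ vanishes on $(0,\infty)$ and satisfies $|\widehat\varphi|=e^{-W_\kappa}/(1+\xi^2)$.

Since $w$ is concentrated on $(-\infty,0]$, the function $w*\varphi$ also vanishes on $(0,\infty)$. By (16) and Plancherel's theorem,

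$$\int_0^\infty(a*\varphi)^2\,dt\le C\varepsilon^2. \tag{17}$$

The left side no longer depends on the quadrature. To bound it from below, we use that for every interval $I$,

$$\int_I a*\varphi\,dt=\int\mathbb P(u-T'\in I)\,da(u). \tag{18}$$

*Step 3: the lower tail of $T'$.* Put

$$G(p)=-\ln\mathbb E\,e^{-pT'}=H_\kappa(p)+2\ln(1+p),$$

$$v(p)=\sqrt{-G''(p)},\qquad J(p)=H_\kappa(p)-pH_\kappa'(p),\qquad m(p)=G'(p)+2v(p).$$

We need four elementary estimates.

- The representation of $H_\kappa$ in Lemma 3 and the inequality $x^2e^{-x}\le2(1-e^{-x}-xe^{-x})$ give $p^2v^2\le2J+2$.
- Both $J$ and $pH_\kappa'$ lie in $[0,\kappa L]$. Hence $p\,m(p)\le CL$.
- By (3) and $0\le W_\kappa'\le\pi/4$, we have $-H_\kappa''(p)\le1/(2p)$. Hence $v(p)\le1$ for $p\ge1$. Since $J'=-pH_\kappa''$ and $J(0+)=0$, also $J(1)\le1/2$.
- The function $\arctan x-x/(1+x^2)$ is nonnegative and increasing for $x\ge0$. Thus, by (3),
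$$J(p)=\frac2\pi\int_0^\infty W_\kappa'(y)\Big(\arctan\frac py-\frac{py}{p^2+y^2}\Big)dy\ge\Big(\frac12-\frac1\pi\Big)W_\kappa(p)\ge\frac{W(p)}6.$$

Under the probability measure $e^{G(p)-pT'}\,d\mathbb P$, the variable $T'$ has mean $G'(p)$ and variance $v^2$. By Chebyshev's inequality, this measure gives probability at least $3/4$ to the event $|T'-G'(p)|\le2v$. Returning to $\mathbb P$, we obtain for $p\ge1$

$$\mathbb P\big(m(p)-4\le T'\le m(p)\big)\ge\tfrac34\exp\big(-J-2\ln(1+p)-2pv\big). \tag{19}$$

Let $u_-=1/(L\xi_0)$ and $u_+=m(1)$. Taking $p=1$ gives

$$\mathbb P(u_+-4\le T'\le u_+)\ge c. \tag{20}$$

Suppose $u_-\le u\le u_+$. The function $m$ is continuous and tends to zero at infinity, so $u=m(p)$ for some $p\ge1$. With $\gamma=\gamma(u)$,

$$\kappa\gamma\ge H_\kappa(p)-pu\ge J-2-2\sqrt{2J+2}.$$

It follows that

$$J\le\kappa\gamma+C\sqrt{\gamma+1},\qquad pv\le C\sqrt{\gamma+1}.$$

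We also claim that

$$\ln(1+p)\le\frac4qW(p)+C\le\frac{24}qJ+C.$$

For $p\le\xi_0$, this follows from (4). For $p>\xi_0$, we have $W(p)=L$ and $p\le CL/u_-\le Cn^{2/q}$, which again gives the claim.

Since $(1+48/q)(1+6/q)\le1+198/q$ and $C\sqrt{\gamma+1}\le2\gamma/q+C'$, inequality (19) yields

$$\mathbb P(u-4\le T'\le u)\ge c\,e^{-(1+200/q)\gamma(u)},\qquad u_-\le u\le u_+. \tag{21}$$

*Step 4: summation over the rings.* Let $\mu$ be the measure $e^{-(1+200/q)\gamma}\,a$ restricted to $(0,\infty)$. Then $N(\mu)=\Psi(1+200/q)$. We estimate its restrictions to three sets that cover $(0,\infty)$.

*The set $(0,u_-)$.* By (3), $L-H(p)\le L\xi_0/p$. The choice $p=L\xi_0$ shows that $\gamma\ge L-2$ on this set. By (15),

$$N(\mu|_{(0,u_-)})\le Cn^{-\kappa/2}N(a)\le C\varepsilon.$$

*The set $[u_-,u_+]$, if nonempty.* By (17), (18), and (21),

$$\mu([u_-,u_+])\le C\int_0^4a*\varphi\,dt\le C\varepsilon.$$

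*The set $(u_+,\infty)$.* Put $I_i=[i-u_+,\,i-u_++5]\cap(0,\infty)$. By (18) and (20),

$$a\big((i,i+1]\cap(u_+,\infty)\big)\le C\int_{I_i}a*\varphi\,dt.$$

The intervals $I_i$ have bounded length and bounded overlap. Squaring, summing, and using (17) gives $N(\mu|_{(u_+,\infty)})\le C\varepsilon$.

Adding the three estimates gives $\Psi(1+200/q)\le C\varepsilon$. This completes the proof of Theorem 1. $\square$

## 4. Results for Gaussian and rational weights

We apply the theorem to the two kinds of weights tested in [6].

**Corollary 1.** *Let $\rho(\mathbf x)=(2\pi)^{-d/2}\exp(-\|\mathbf x\|^2/2)$.*

(a) *Fix $0<\theta\le1$. If $n\to\infty$ and $\ln n=o(d)$, then*

$$\operatorname{err}(n,B_{\theta\sqrt d})=A\,n^{-\arcsin(\theta^2)/\pi+o(1)}.$$

*If also $n\le d^3$, the same holds for $\operatorname{err}(n,[-\theta,\theta]^d)$.*

(b) *Fix $0<\theta<1$. There is $c>0$, depending only on $\beta$ and $\theta$, such that for all sufficiently large $d$, every quadrature with nonnegative coefficients and any number of nodes in $B_{\theta\sqrt d}$ has error at least $cA$. The nodes and coefficients may be random, provided they are independent of $f$.*

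(c) *As $R\to\infty$, uniformly in $d\ge2$,*

$$\inf_n\operatorname{err}(n,B_R)=A\exp\big(-(1+o(1))R^2/2\big).$$

*Proof.* Under the probability measure $A^{-1}\|\mathbf x\|^\beta\rho(\mathbf x)\,d\mathbf x$, the variable $Z=\|\mathbf x\|^2$ has the chi-square distribution with $d+\beta$ degrees of freedom.

(a) Fix $q\ge200$ and a small $\eta>0$. The complement of the shell $|Z/d-1|\le\eta$ has probability exponentially small in $d$, hence $o(1/n)$. The part of the shell outside the ball has probability bounded away from zero and meets at most two rings. On that part, Lemma 1(a) gives

$$\Big|\frac\gamma{\ln n}-\frac{\arcsin(\theta^2)}\pi\Big|\le\delta(\eta)+o(1),$$

where $\delta(\eta)\to0$ as $\eta\to0$. Insert this into Theorem 1, and note that $\arcsin(\theta^2)/\pi\le1/2$. Letting $\eta\to0$ and $q\to\infty$ proves (a).

(b) By conditioning, we may assume that the quadrature is deterministic. The measure $w$ in (13) is then nonnegative. The function $\chi(u)=ue^{-u^2}$ is nonpositive on $(-\infty,0]$. By (5) and $V_d(\xi)\le\pi|\xi|/4$, the integral $\int|\widehat\chi|^2/s\,d\xi$ is bounded independently of $d$. Therefore

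$$\int\chi\,da\le\int\chi\,d(a-w)\le C\|a-w\|_Y\le C\varepsilon.$$

As $d\to\infty$, the left side divided by $A$ tends to $\chi(\ln(1/\theta))>0$.

(c) Let $n\to\infty$ in Theorem 1. By Lemma 1(b), the sum of the ring integrals in $\Psi(\kappa)$ tends to $A\Phi(\kappa)$, where

$$\Phi(\kappa)=\mathbb E\Big[\mathbf 1_{\{Z>R^2\}}\Big(1-\frac{R^2}Z\Big)^{\kappa d/2}\Big]=e^{-R^2/2}\,\mathbb E\Big(1+\frac{R^2}Z\Big)^{(1-\kappa)d/2-1+\beta/2}. \tag{22}$$

The second equality comes from shifting the integration variable by $R^2$.

Fix $q\ge4$, and first let $d\ge q$. By (22), $\Phi(1)\le e^{-R^2/2}$. Jensen's inequality gives $\Phi(1-3/q)\le e^{-(1-3/q)R^2/2}$.

For the lower bound, restrict the last expectation in (22) to $d\le Z\le2d$. This event has probability bounded below uniformly in $d$. It corresponds to $R^2+d\le\|\mathbf x\|^2\le R^2+2d$, a set that meets at most two rings. Using $(1+R^2/d)^{d/2}\le e^{R^2/2}$, we obtain

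$$\frac{c\,e^{-(1+200/q)R^2/2}}{1+R^2}\le\frac{\inf_n\operatorname{err}(n,B_R)}A\le C\,e^{-(1-3/q)R^2/2},$$

with constants depending only on $\beta$ and $q$.

For each of the finitely many $d<q$, use Theorem 1 with parameter $2$. The upper bound involves $\Phi(0)=\mathbb P(Z>R^2)$, and the lower bound follows from the same restriction in (22). Both are $Ae^{-R^2/2}$ up to constants and fixed powers of $R$. Since $q$ is arbitrary, (c) follows. $\square$

For weights with a power tail, the slack in the exponent of Theorem 1 affects only the constants.

**Corollary 2.** *Let $\rho$ be an isotropic probability density. Suppose that, for $t\ge2$, the density of $\|\mathbf x\|$ at $t$ lies between $B^{-1}t^{-1-\alpha}$ and $Bt^{-1-\alpha}$, where $\alpha>\beta$. Then, for all $d\ge2$, $n\ge3$, and $R\ge2$,*

$$c\,(R\sqrt k)^{\beta-\alpha}\le\operatorname{err}(n,B_R)\le C\Big((R\sqrt k)^{\beta-\alpha}+n^{-1/2}\Big),\qquad k=\min(d,\ln n).$$

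*The constants $c,C>0$ depend only on $\alpha$, $\beta$, and $B$.*

*Proof.* For the lower bound, take $q=2$ and keep only the ring $P_{\lceil h\rceil}$. There $\gamma\le1/2$, and the integral of $\|\mathbf x\|^\beta\rho$ is at least $c(R\sqrt k)^{\beta-\alpha}$.

For the upper bound, note that $A\le C$. If $d\ge4$, take $q=4$. By Lemma 1(c),

$$\Psi(1/4)\le B\int_0^\infty t^{\beta-\alpha-1}\exp\Big(-\frac{kR^2}{20\,t^2}\Big)\,dt=C(R\sqrt k)^{\beta-\alpha}.$$

If $d\le3$, take $q=2$ and use $\Psi(0)\le CR^{\beta-\alpha}$ and $k\le3$. $\square$

By (5) and (8), plain truncation has a bias of order $R^{\beta-\alpha}$ for these weights. Extrapolation therefore multiplies the effective radius by $\sqrt{\min(d,\ln n)}$, and no algorithm gains more than a constant multiple of this factor.

Finally, consider the rational weight $(1-\|\mathbf x\|)/(1-\|\mathbf x\|^{d+3})$ of [6]. Its radial density is proportional to $t^{d-1}/(1+t+\dots+t^{d+2})$. This function is at most one everywhere, and it lies between $t^{-3}/2$ and $t^{-3}$ for $t\ge2$. After normalization, Corollary 2 applies with $\alpha=2$ and an absolute constant $B$. For $R\ge2$, the minimal error is thus of exact order

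$$A\,\big(R^2\min(d,\ln n)\big)^{-1+\beta/2}$$

whenever this quantity is at least $An^{-1/2}$, with constants depending only on $\beta$.
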